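# Coresets and Approximate Clustering for Bregman Divergences with Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $k$-median problem for a Bregman divergence $D_\phi$ on $n$ points in $\mathbb R^d$. Ackermann and Blömer gave a $(1+\epsilon)$-approximation in time $O(dkn+d2^{(k/\epsilon)^{\Theta(1)}}\log^{k+2}n)$ for divergences within a constant factor $\mu$ of a Mahalanobis distance, and asked whether singularities can be allowed. We allow $\phi$ to contain, in addition, $r$ arbitrary univariate convex terms. Our running time is
$$O(dkn+rn\log n+dT),\qquad T=\Big(\frac{k(r+1)}{\mu\epsilon}\Big)^{O\left(k\left(r+\frac1{\mu\epsilon}\right)\right)},$$
however close the input comes to a singularity. Under Gap-ETH, the exponent is optimal up to a logarithmic factor. We also allow an arbitrary convex function of $r$ variables, at a price polynomial in the bit length of the input for fixed $k$ and $r$, and show that such a price is unavoidable under ETH. In particular, for fixed $k,d,\epsilon$ and polylogarithmic bit length, every Bregman divergence admits a linear-time $(1+\epsilon)$-approximation.

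## 1 Introduction

A clustering summarizes a data set by a few representatives, and its quality depends on how the error of a representative is measured. For probability vectors, power spectra and covariance matrices, the customary measures are Bregman divergences: the Kullback-Leibler, Itakura-Saito and LogDet divergences. All three have singularities. Near the boundary of the domain, a tiny displacement of a center can change the cost by an unbounded factor.

The fast approximation schemes for Bregman clustering exclude this behavior. They assume that the divergence is *$\mu$-similar*, that is, within a factor $\mu$ of a Mahalanobis distance, and their running times are exponential in $1/\mu$. A single coordinate of a single point can make $\mu$ arbitrarily small. Ackermann and Blömer [1] left the singular case as an open problem.

In this paper we show that the cost of singularities is governed by the number of directions in which they occur. For separable divergences, their severity plays no role at all.

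**1.1 Related work.** The first approximation scheme for $\mu$-similar divergences is due to Ackermann, Blömer and Sohler [2]. It was accelerated in [1] by weak coresets based on Chen's construction [9]. For constant $\mu$, later sampling algorithms reduced the exponential factor to $2^{\tilde O(k/\epsilon)}$ [16, 17, 6]. Karthik and Minzer [18] give conditional evidence that this is almost optimal already for Euclidean $k$-means. Feldman, Schmidt and Sohler [12] and Lucic, Bachem and Krause [20] constructed strong coresets, again assuming $\mu$-similarity.

Without this assumption, Chaudhuri and McGregor [7] obtained an $O(\log n)$-approximation for the Kullback-Leibler divergence, and the case $d=1$ can be solved exactly [13]. For $d\ge2$, the only $(1+\epsilon)$-approximation we know that covers every Bregman divergence, or even every separable one, is exhaustive search through the $n^{O(kd)}$ Voronoi partitions (see [15, 24]).

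Our treatment of non-separable divergences is closest to the coresets for integer projective clustering of Edwards and Varadarajan [11], Varadarajan and Xiao [26], and Tukan et al. [25].

**1.2 Our results.** For a multiset $P$ of $n$ points let $\mathrm{cost}(P,C)=\sum_{p\in P}\min_{c\in C}D_\phi(p,c)$. Let $\mathrm{opt}$ be its minimum over sets $C$ of $k$ centers. We consider generators that are the sum of a $\mu$-similar part and an arbitrary convex function $\psi$ of $r$ linear forms. The setting of [1] is $r=0$, and every Bregman divergence is covered by $r=d$. Let $T$ be as in the abstract.

- If $\psi$ is separable, we compute a $(1+\epsilon)$-approximation in time $O(dkn+rn\log n+dT)$ for arbitrary real inputs (Theorem 4.1). Every separable divergence, on its full domain, can be handled in time $O(dkn+dn\log n)+(kd/\epsilon)^{O(kd)}$.
- If $\psi$ is arbitrary and its arguments are $b$-bit integers, the time is $O(dkn)+(kr)^{O(kr)}n+dT(krb)^{O(k^2r^2)}$ (Theorem 4.2). Nothing is assumed about the values or the curvature of $\psi$.
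- Under Gap-ETH and ETH respectively, the terms $k/(\mu\epsilon)$ and $kr$ in the exponent of $T$ are necessary. Without separability, time $(n+b)^{\Omega(kr)}$ is needed under ETH, even for approximation ratio $2^n$ (Theorem 4.3).

For $r=0$ our bound can essentially be assembled from the work cited above. The new algorithmic content is the case $r>0$.

**1.3 Our techniques.** The centroid of a small uniform sample can have infinite cost, so the sampling argument of [2] is unavailable. Instead we use the fact that a Bregman divergence on a line satisfies the *reverse* triangle inequality. This lets us round a centroid away from a nearby data point at small cost, and it shows that $O(k\log n)$ such data points suffice. The result is a small approximate centroid set, in the sense of Matoušek [22], for each singular coordinate.

Candidate solutions are compared on a weak coreset, following the plan of [1]. We combine Chen's rings [9] with sensitivity sampling [19]. For non-separable $\psi$ we bound sensitivities by recursively grouping points by their distance from a flat, an idea from [11] (see also [26, 25]). That recursion needs a bounded bit length in every coordinate. We remove this requirement for the values of $\psi$ by grouping according to rank.

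## 2 Preliminaries

**2.1 Bregman divergences.** For a differentiable convex function $\phi$ on a convex set $\mathcal X\subseteq\mathbb R^d$, let
$$D_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)^{\mathrm T}(p-q).$$
If a weighted set $Q$ has centroid $m_Q$, then for every $c$ we have [4]
$$\sum_{p\in Q}w(p)D_\phi(p,c)=\sum_{p\in Q}w(p)D_\phi(p,m_Q)+w(Q)D_\phi(m_Q,c).\tag{2.1}$$
Thus the optimal cost of an unweighted cluster is $J_\phi(Q)=\sum_{p\in Q}\phi(p)-|Q|\phi(m_Q)$.

In one variable we also admit endpoints at which the function is continuous but has infinite slope. For such an endpoint $q$ we set $D(q,q)=0$ and $D(p,q)=\infty$ for $p\ne q$. Identity (2.1) remains valid. This covers the Kullback-Leibler divergence with zero entries.

LEMMA 2.1. *If $D$ is a univariate Bregman divergence and $y$ lies between $x$ and $z$, then $D(x,z)\ge D(x,y)+D(y,z)$.*

*Proof.* If the points are not distinct or $D(x,z)=\infty$, there is nothing to prove. Otherwise the difference of the two sides is $(x-y)(\phi'(y)-\phi'(z))\ge0$. □

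In particular, $D(x,z)$ does not decrease when either argument moves away from the other.

**2.2 $(\mu,r)$-similarity.**

DEFINITION 2.1. *Let $\phi$ be strictly convex and $r\le d$. We call $D_\phi$* $(\mu,r)$-similar *if $\phi=\phi_0+\psi\circ\Pi$, where $\Pi:\mathbb R^d\to\mathbb R^r$ is linear, $\psi$ is a generator as in Section 2.1 on a convex set $\mathcal Y\supseteq\Pi\mathcal X$, and*
$$\mu\|p-q\|^2\le D_{\phi_0}(p,q)\le\|p-q\|^2\qquad(p,q\in\mathcal X).$$
*Here $\|x\|^2=x^{\mathrm T}Ax$ for a positive semidefinite $A$. We call $\psi$* separable *if $\mathcal Y$ is a product of intervals and $\psi(t)=\sum_i\psi_i(t_i)$.*

*Example:* Consider the Kullback-Leibler divergence where $r$ coordinates range over $[0,\infty)$ and the others over $[\lambda,\upsilon]$ with $\lambda>0$. It is $(\lambda/\upsilon,r)$-similar with separable $\psi$. For $r\ge1$ it is not $\mu$-similar for any $\mu>0$. □

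We write $\hat p=\Pi p$ and assume that the decomposition of $\phi$ and the vectors $\hat p$ are given. The input is *$b$-bit* if all $\hat p$ have integer entries of absolute value at most $2^b$, where $b\ge1$.

We use a real RAM in which random draws and $\lfloor\log_2\cdot\rfloor$ take unit time. Evaluating $D_{\phi_0}$ or $\|\cdot\|^2$ takes time $O(d)$. Evaluating $\psi_i$ or $\psi_i'$ takes time $O(1)$, and a non-separable $\psi$ or its gradient takes time $r^{O(1)}$. We assume $k\ge2$ and that $P$ has more than $k$ distinct points, so $\mathrm{opt}>0$. In the algorithms, $\epsilon\le1/5$.

**2.3 Split centers.** A *split center* is a pair $c=(c_0,c_1)\in\mathcal X\times\mathcal Y$, with
$$D(p,c)=D_{\phi_0}(p,c_0)+D_\psi(\hat p,c_1).$$
An ordinary center $c$ corresponds to $(c,\hat c)$. By (2.1), applied to both summands, replacing split centers by the centroids of their clusters does not increase the cost. It therefore suffices to find good split centers.

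## 3 Coreset construction

**3.1 $\Gamma$-weak coresets.** We adapt the notion of [1] by introducing a scale $B>0$ and a cap $\omega\in(0,\infty]$. Put $f_C(p)=\min\{\omega,\min_{c\in C}D(p,c)\}$, and write $f(Q)=\sum_{p\in Q}f(p)$.

DEFINITION 3.1. *Let $\Gamma$ be a finite set of split centers. A weighted multiset $S$ of points of $P$ is a* $\Gamma$-weak coreset *if for all $C\in\Gamma^k$,*
$$\Big|\sum_{p\in S}w(p)f_C(p)-f_C(P)\Big|\le\epsilon\,(f_C(P)+B).\tag{3.1}$$

**3.2 Rings and sampling.** Run $k$-means++ for $\|\cdot\|^2$, in time $O(dkn)$. Call the chosen points *seeds*, and let $\Phi$ be their cost under $\|\cdot\|^2$. By [3], the expectation of $\Phi$ is at most $8(\ln k+2)$ times the optimum for $\|\cdot\|^2$, and this optimum is at most $\mathrm{opt}/\mu$. Hence, with probability at least $0.95$,
$$\Phi\le\alpha\,\mathrm{opt}/\mu,\qquad\alpha=160(\ln k+2).\tag{3.2}$$

As in [9], group the points by their nearest seed and by the least $j\ge0$ such that their squared distance to it is at most $2^j\Phi/n$. This gives $O(k\log n)$ *rings* $R$. Their squared radii $\rho_R=2^j\Phi/n$ satisfy $\sum_R|R|\rho_R\le3\Phi$.

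We sample from the rings with the probabilities defined in Section 3.3.

THEOREM 3.1. *Suppose $\Phi\le\alpha B/\mu$ and that one of the following holds.*

*(a) $\psi$ is separable, each coordinate of $c_1$ takes at most $G$ values over $c\in\Gamma$, and $\omega=4B$. Put $M=(r+2)\,O(G\log n)^r$.*

*(b) $r\ge1$, the input is $b$-bit, and $\omega=\infty$. Put $M=(krb\log n)^{O(kr)}$.*

*Then with probability $1-\xi$ we obtain a $\Gamma$-weak coreset of size at most $\big(\frac{kM\log n}{\mu\epsilon}\big)^{O(1)}\log\frac{2|\Gamma|}{\xi}$. It has at most $n$ points, and its weights are proportional to integers in $[1,n]$.*

*Given the rings, and in (a) the sorted coordinates of the $\hat p$, the time is $O(rn)$ in (a) and $(kr)^{O(kr)}n$ in (b), plus a polynomial in the size bound. In (b) the construction does not use $B$ and needs only an upper bound on $|\Gamma|$.*

**3.3 Proof of Theorem 3.1.** We first treat the singular part on a single ring $R$. Call $\sigma:R\to[1/|R|,\infty)$ *valid* if
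$$g(p)\le\sigma(p)\,(g(R)+B)\qquad(p\in R)$$
for every function of the form
$$g(p)=\min\Big\{\omega,\ \min_{j\le k}h_j(p)\Big\},\qquad h_j(p)=\theta_j+D_\psi(\hat p,\gamma_j),$$
where $\theta_j\ge0$ and each $\gamma_j$ is the second component of a center in $\Gamma$.

LEMMA 3.1. *In case (a), valid functions with $\sigma(R)\le M$ can be computed for all rings within the stated time.*

*Proof.* Fix a coordinate $i$. For each of its $G$ values $\gamma$ and each $0\le j\le\lceil\log_2 4n\rceil$, the set $\{t:D_{\psi_i}(t,\gamma)\le2^jB/n\}$ is an interval. These intervals cut the sorted $i$-th coordinates into $O(G\log n)$ runs, which we find by binary search. A *cell* consists of the points of $R$ that lie in one given run in each coordinate. Forming all cells takes $O(rn)$ time beyond the polynomial term.

Let $p,q$ lie in the same cell $Z$. We claim $g(p)\le2g(q)+rB/n$. This is clear if $g(q)=4B$. Otherwise $g(q)=h_j(q)<4B$ for some $j$. Each coordinate then contributes less than $4B$ to $h_j(q)$, and so contributes at most twice as much, plus $B/n$, to $h_j(p)$.

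Averaging over $q\in Z$ shows that $\sigma(p)=(r+2)/|Z|$ is valid. Each cell contributes $r+2$ to $\sigma(R)$. □

For case (b) we use the following result of Chazelle and Matoušek [8]. Given $m$ points in $\mathbb R^{r+1}$, one can compute in time $(kr)^{O(r)}m$ a subset of size $(kr)^{O(1)}$ that meets every halfspace containing at least $m/(2k)$ of the points. We call this subset a *net*.

LEMMA 3.2. *In case (b), valid functions with $\sigma(R)\le M$ can be computed for all rings within the stated time.*

*Proof.* Put $x_p=(\hat p,1)\in\mathbb Z^{r+1}$. For a list $L$ of points with linearly independent vectors $x_v$, let $\Delta_L(p)$ be the Gram determinant of these vectors together with $x_p$. It is an integer between $0$ and
$$H=((r+1)4^b)^{r+1}.$$
For fixed $L$ it is proportional to the squared Euclidean distance of $x_p$ from the span of $L$. The *level* of $p$ for $L$ is $0$ if $\Delta_L(p)=0$, and $1+\lfloor\log_4\Delta_L(p)\rfloor$ otherwise.

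*Construction.* A node of the recursion consists of a set $Q\subseteq R$ and lists $L_1,\dots,L_k$ such that, for each $j$, all points of $Q$ have the same level for $L_j$. The roots have empty lists and are obtained by splitting $R$ by level. Initially $\sigma=0$.

Call $j$ *closed* at a node if the level for $L_j$ is $0$. In that case every $p\in Q$ has a representation $x_p=\sum_{v\in L_j}\lambda_vx_v$, and we put
$$u_j(p)=\psi(\hat p)-\sum_{v\in L_j}\lambda_v\psi(\hat v).$$
Let $u$ be the minimum of the $u_j$ over closed $j$, or $u=0$ if there are none.

Rank $Q$ by decreasing $u$. Let the *block* $Q_i$ contain the ranks in $[2^i,2^{i+1})$, and let $Q_i^+$ contain the ranks $1,\dots,2^i$. For each nonempty block do the following.

1. Add $4\cdot3^{r+1}/2^i$ to $\sigma(p)$ for all $p\in Q_i$.
2. Compute a net for the points $(\hat v,\psi(\hat v))$, $v\in Q_i^+$.
3. For each net point $v$ and each $j$ that is not closed, create child nodes by appending $v$ to $L_j$ and splitting $Q_i$ by level for the new list.

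*Size and time.* Each descent adds an independent vector to a list, so the depth is at most $k(r+1)$. There are $O(\log H)$ roots, and a node has $(krb\log n)^{O(1)}$ children. Each block adds at most $4\cdot3^{r+1}$ to $\sigma(R)$, so $\sigma(R)\le M$. The root blocks ensure $\sigma\ge1/|R|$.

A point of a node belongs to only $(kr)^{O(1)}$ of its children, hence to $(kr)^{O(kr)}$ nodes overall. The blocks of a node are found in linear time by repeated selection. This gives the time bound.

*Interpolation.* Let $j$ be closed, $L_j=(v_1,\dots,v_l)$, and $p\in Q$. Let $e_1,\dots,e_l$ be the Gram-Schmidt basis of the $x_{v_a}$, and put $d_a=\langle x_{v_a},e_a\rangle$. When $v_a$ was appended, it had the same level for $(v_1,\dots,v_{a-1})$ as $p$ and all of $v_{a+1},\dots,v_l$. So the $e_a$-components of these points have absolute value at most $2d_a$.

Comparing $e_a$-components in $x_p=\sum_a\lambda_ax_{v_a}$ gives $|\lambda_a|\le2(1+\sum_{a'>a}|\lambda_{a'}|)$. Hence $\sum_a|\lambda_a|\le\kappa:=3^{r+1}-1$. Since $h_j(p)-\psi(\hat p)$ is linear in $x_p$, we have $h_j(p)=u_j(p)+\sum_a\lambda_ah_j(v_a)$. Therefore
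$$|h_j(p)-u_j(p)|\le\kappa\max_{v\in L_j}h_j(v).\tag{3.3}$$

*Validity.* Fix $g$ and $p$, and start at the root containing $p$. At the current node let $p\in Q_i$ and $t=2g(R)/2^i$. At least half of the points of $Q_i^+$ satisfy $g\le t$. So for some $j$, a fraction at least $1/(2k)$ of them satisfy $h_j\le t$. This condition defines a halfspace, so it holds at some net point $v$. If $j$ is not closed, descend to the child for $(v,j)$ that contains $p$.

That child has at most $2^i$ points, so $t$ never decreases along the descent. Thus $h_{j'}\le t$ holds on $L_{j'}$ for every $j'$ throughout. Eventually the selected $j$ is closed. Using $u(p)\le u(v)$, and (3.3) twice, we get
$$g(p)\le u(p)+\kappa t\le u_j(v)+\kappa t\le(2\kappa+1)t\le\sigma(p)\,g(R).\qquad\square$$

We now add the $\mu$-similar part. Fix $C\in\Gamma^k$ and a ring $R$ with seed $a$. For the $j$-th center $(c_0,c_1)$ of $C$, take $\theta_j=\|a-c_0\|^2$ and $\gamma_j=c_1$. On $R$, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives
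$$f_C\le2g+2\rho_R,\qquad g\le2f_C/\mu+2\rho_R.$$
Since $\sigma\ge1/|R|$ and $|R|\rho_R\le3\alpha B/\mu$, we obtain
$$f_C(p)\le\sigma(p)\Big(\frac4\mu f_C(R)+6|R|\rho_R+2B\Big)\le\frac{20\alpha}\mu\,\sigma(p)\,(f_C(P)+B).$$
The final bound still holds after we cap $\sigma$ at $1$ and round it up to a power of two.

Draw $m$ points independently with probabilities $\sigma(p)/\sigma(P)$, and give them weights $\sigma(P)/(m\sigma(p))$. The weighted sum of $f_C$ is then an average of $m$ independent variables with mean $f_C(P)$. They take values in $[0,Z(f_C(P)+B)]$, where $Z=20\alpha\sigma(P)/\mu=O(\alpha kM\log n/\mu)$.

By Hoeffding's inequality and a union bound, $m=\lceil Z^2\epsilon^{-2}\ln(2|\Gamma|^k/\xi)\rceil$ suffices for (3.1). If $m>n$, we return $P$ instead. In case (a) we sample by choosing a cell and then a uniform point of it. This proves Theorem 3.1. □

## 4 Application to Bregman $k$-median clustering

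Fix an optimal partition $Q_1,\dots,Q_k$ of $P$, and assume (3.2). We construct candidates for the two components of a split center separately.

**4.1 Candidate centers.** The main step concerns a single coordinate.

LEMMA 4.1. *Let $D$ be any univariate Bregman divergence, with cluster cost $J$. Given sorted points $t_1\le\dots\le t_n$, $B>0$ and $\delta\in(0,1)$, we can do one of the following in time $(k\log n/\delta)^{O(1)}$:*

- *certify that the optimal $k$-median cost of the points exceeds $B$, or*
- *compute $O(k\log n/\delta)$ numbers such that every nonempty submultiset $Q$ with $J(Q)\le B$ satisfies $|Q|\,D(m_Q,c)\le\delta B$ for one of these numbers $c$.*

*Proof.* *Anchors.* For each power of two $h\le n$, put $\tau=B/h$ and split the sequence $t_h,t_{2h},\dots$ greedily into segments. A segment starting at $x$ extends to the last $y$ with $\min\{D(x,y),D(y,x)\}\le\tau$. By Lemma 2.1, binary search finds $y$. The endpoints of the segments are the *anchors* for $h$.

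Let $x_1<\dots<x_L$ be the starting points. Consecutive ones have divergence more than $\tau$ in both directions. For $2\le l\le L-2$, the interval $[x_l,x_{l+1}]$ contains at least $h$ input points. If a solution has no center in $(x_{l-1},x_{l+2})$, each of these points costs more than $\tau$ by Lemma 2.1, and the total exceeds $B$. A center lies in at most three such open intervals. So as soon as we find more than $3k+3$ segments, we stop with the certificate.

*Candidates.* Let $U$ be the implicit grid that divides every interval $[t_l,t_{l+1}]$ into $N=\lceil2n^2/\delta\rceil$ equal parts. Consider each $h$, each anchor $a$ for $h$, each side of $a$, and each threshold $\lambda=j\delta\tau/4$ with $0\le j\le\lceil4/\delta\rceil$. Output the farthest $c\in U$ on that side with $D(a,c)\le\lambda$, possibly $a$ itself. It is found by binary search. The bounds on size and time follow.

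*Some anchor is close to $m=m_Q$.* Choose $h$ with $2h-1\le|Q|<4h$. The $h$-th smallest value of $D(\cdot,m)$ on $Q$ is at most $B/(|Q|-h+1)\le\tau$. So the interval $\{t:D(t,m)\le\tau\}$ contains $h$ input points, and hence a point $t$ of the subsequence. Let $[x,y]$ be the segment of $t$. We apply Lemma 2.1.

- If $m\le x$, then $D(x,m)\le D(t,m)$.
- If $m\ge y$, then $D(y,m)\le D(t,m)$.
- Otherwise $D(x,m)\le D(x,y)$ and $D(y,m)\le D(y,x)$.

In each case some anchor $a$ has $D(a,m)\le\tau$.

*Rounding.* Assume $a\le m$; the other case is symmetric. Let $\lambda$ be the least threshold with $\lambda\ge D(a,m)$, and let $c\ge a$ be the corresponding candidate. If $c\ge m$, Lemma 2.1 gives
$$D(m,c)\le D(a,c)-D(a,m)\le\delta\tau/4\le\delta B/|Q|.$$

Otherwise $m\notin U$, and $c$ is the last grid point before $m$. Put $z=\min Q$ and $\ell=\max Q-z>0$. Then $m-c\le\ell/N$ and $m-z\ge\ell/n$, so $c-z\ge\ell/(2n)$. The function $g=D(\cdot,m)$ is convex and nonnegative, with $g(z)\le B$. Hence
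$$D(m,c)=-g(c)-g'(c)(m-c)\le\frac{g(z)}{c-z}(m-c)\le\frac{2nB}N\le\frac{\delta B}n.\qquad\square$$

For non-separable $\psi$ we take candidates from the coreset. For $Z\subseteq P$, let $\Gamma_1(Z)$ consist of the weighted centroids of at most $r+1$ vectors $\hat p$ with $p\in Z$, using weights $(1+\epsilon)^{-j}$, $0\le j\le\lceil\log_{1+\epsilon}(n^2H)\rceil$.

LEMMA 4.2. *Let $S$ be the output of Theorem 3.1(b). Let $Q\subseteq S$ be nonempty, and let $m$ be the weighted centroid of its vectors $\hat p$. Then some $\gamma\in\Gamma_1(S)$ satisfies*
$$\sum_{p\in Q}w(p)D_\psi(\hat p,\gamma)\le(1+\epsilon)\sum_{p\in Q}w(p)D_\psi(\hat p,m).$$

*Proof.* Minimize $E=\sum_{p\in Q}\lambda_pD_\psi(\hat p,m)$ subject to $\lambda\ge0$ and $\sum\lambda_px_p=(m,1)$. The normalized weights are feasible, so $w(Q)E\le\sum w(p)D_\psi(\hat p,m)$ at the optimum.

A basic optimal solution is supported on at most $r+1$ independent vectors. The entries of $m$ have a common denominator at most $n^2$. Cramer's rule for the Gram matrix of the support therefore shows that each nonzero $\lambda_p$ is at least $1/(n^2H)$.

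Round these values up to powers $\lambda'_p$ of $1+\epsilon$, and let $\gamma$ be the resulting centroid. By (2.1),
$$E+D_\psi(m,\gamma)=\sum\lambda_pD_\psi(\hat p,\gamma)\le\sum\lambda'_pD_\psi(\hat p,\gamma)\le\sum\lambda'_pD_\psi(\hat p,m)\le(1+\epsilon)E.$$
Thus $D_\psi(m,\gamma)\le\epsilon E$, and (2.1) for $Q$ finishes the proof. □

For the first component we combine the sampling lemma of [15] with a device from constrained $k$-means [6, 5]: points that are hard to sample are replaced by their seeds. Put $s=\lceil40/(\mu\epsilon)\rceil$ and $\eta=\epsilon\mu/(180k\alpha)$. Form a pool from the seeds and $\Theta(s\eta^{-1}\log n)$ independent uniform samples from each ring. Let $\Gamma_0$ be the set of centroids of $s$-tuples from the pool.

LEMMA 4.3. *With probability at least $0.85$, there are $c^1,\dots,c^k\in\Gamma_0$ with $\sum_j|Q_j|\,D_{\phi_0}(m_{Q_j},c^j)\le\epsilon\,\mathrm{opt}$.*

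*Proof.* Call a ring $R$ *light* for $Q=Q_j$ if $|Q\cap R|<\eta|R|$. Obtain $Q'$ by moving the points of $Q$ in light rings to their seeds. The total squared movement is $E\le3\eta\Phi$. Let $c^j$ be the mean of $s$ independent uniform points of $Q'$, and put $V_j=\sum_{p\in Q}\|p-m_Q\|^2$. Then
$$|Q|\,\mathbb E\|c^j-m_Q\|^2=|Q|\,\|m_{Q'}-m_Q\|^2+\frac1s\sum_{p\in Q'}\|p-m_{Q'}\|^2\le E+\frac{2(V_j+E)}s.$$
Since $\sum_jV_j\le\mathrm{opt}/\mu$, these bounds sum to at most $9k\eta\Phi+2\,\mathrm{opt}/(\mu s)\le\epsilon\,\mathrm{opt}/10$. By Markov's inequality, the claimed bound holds with probability at least $0.9$.

To draw from $Q'$, choose a ring $R$ with probability $|Q\cap R|/|Q|$. Take its seed if it is light. Otherwise take the next member of $Q$ in an infinite uniform sequence from $R$ that begins with the pool samples. By a Chernoff bound and a union bound over all pairs $(Q_j,R)$, only pool samples are needed with probability at least $0.95$. □

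If $A=0$, a single point serves as $\Gamma_0$, and the term $1/(\mu\epsilon)$ disappears from the exponent of $T$.

**4.2 The algorithms.** For separable $\psi$ we compute the rings, $\Gamma_0$ and the sorted coordinates once. We then call the following procedure for several values of $B$.

**Algorithm** TEST$(B)$**:**

1. Reject if $\Phi>\alpha B/\mu$.
2. Apply Lemma 4.1 with $\delta=\epsilon/(kr)$ to each of the $r$ coordinates. Reject if it returns a certificate. Otherwise let $\Gamma$ be the product of $\Gamma_0$ and the $r$ candidate sets.
3. Build a $\Gamma$-weak coreset $S$ by Theorem 3.1(a).
4. Find $C\in\Gamma^k$ minimizing $\sum_{p\in S}w(p)f_C(p)$. Accept and return $C$ if this value is at most $2B$. Otherwise reject.

THEOREM 4.1. *Let $D_\phi$ be $(\mu,r)$-similar with separable $\psi$. With probability at least $2/3$, a solution of cost at most $(1+\epsilon)\mathrm{opt}$ can be computed in time $O(dkn+rn\log n+dT)$.*

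*Proof.* We prove the ratio $1+O(\epsilon)$ and rescale. Choose $\xi$ so that all coresets below are correct with probability at least $0.95$. Assume that they are, and that the conclusion of Lemma 4.3 holds.

CLAIM 4.1. *If* TEST$(B)$ *accepts, then $\mathrm{opt}\le3B$. If $\mathrm{opt}\le B$, it accepts and $\mathrm{cost}(P,C)\le\mathrm{opt}+9\epsilon B$.*

*Proof.* On acceptance, (3.1) gives $f_C(P)\le(2+\epsilon)B/(1-\epsilon)\le3B$. So no point reaches the cap $4B$, and $\mathrm{cost}(P,C)=f_C(P)$.

If $\mathrm{opt}\le B$, steps 1 and 2 do not reject. By (2.1) and Lemmas 4.1 and 4.3, some member of $\Gamma^k$ costs at most $\mathrm{opt}+2\epsilon B$. Its value on $S$ is at most $\mathrm{opt}+5\epsilon B\le2B$. The same then holds for $C$, whose true cost exceeds its value by at most $4\epsilon B$. □

It remains to find $B=\Theta(\mathrm{opt})$ without any bound on the range of the numbers involved. Let $V$ consist of $\Phi$, the squared distances between seeds, and all values $J_{\psi_i}(\{\hat p_i,\hat q_i\})$ with $p,q\in P$. Put $K=32\alpha n(r+1)/\mu$.

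CLAIM 4.2. *Some $v^*\in V$ lies in $[\mathrm{opt}/K,\,K\,\mathrm{opt}]$.*

*Proof.* Over pairs $p,q$ in a common optimal cluster, let $\beta_0$ be the largest $\|p-q\|^2$. Let $\beta_1$ be the largest $J_{\psi_i}(\{\hat p_i,\hat q_i\})$, or $0$ if $r=0$. Then
$$\max\{\mu\beta_0/2,\ \beta_1\}\le\mathrm{opt}\le n\beta_0+nr\beta_1.$$
The left inequality holds because a cluster costs at least as much as any pair in it. For the right one, serve each cluster by one of its points in the first component, and by the midpoint of its range in each singular coordinate.

If $nr\beta_1\ge\mathrm{opt}/2$, take $v^*=\beta_1$. Otherwise $\mathrm{opt}/(2n)\le\beta_0\le2\,\mathrm{opt}/\mu$. If then $\beta_0<16\Phi$, take $v^*=\Phi$ and use (3.2). If $\beta_0\ge16\Phi$, the seeds of a pair attaining $\beta_0$ have squared distance in $[\beta_0/4,\,9\beta_0/4]$, and we take this value. □

Maintain an open interval, initially $(0,\infty)$. While it contains a member of $V$, pick a uniformly random such member $v$ and run TEST$(Kv)$. Make $v$ the upper endpoint on acceptance and the lower endpoint on rejection. This takes $O(\log|V|)$ rounds in expectation. We abort after a large enough constant multiple of this, which happens with probability at most $0.05$.

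The value $J_{\psi_i}(\{t,t'\})$ is monotone as $t$ and $t'$ move apart. So a two-pointer scan of the sorted coordinates counts the remaining members of $V$, and draws one, in time $O(rn+k^2)$.

No $v\ge v^*$ is rejected, so the final upper endpoint $v$ is at most $v^*$. By Claim 4.1, $B_0=3Kv$ lies in $[\mathrm{opt},\,3K^2\mathrm{opt}]$. Test $2^{-j}B_0$ for $0\le j\le\lceil\log_2 3K^2\rceil$, and let $B_1$ be the smallest accepted value. Then $\mathrm{opt}/3\le B_1<2\,\mathrm{opt}$. Hence TEST$(3B_1)$ returns a solution of cost at most $(1+54\epsilon)\mathrm{opt}$. The failure probabilities add up to at most $0.3$.

Seeding, sorting and the final conversion to centroids take time $O(dkn+rn\log n)$. There are $O(\log K)$ tests, each of cost
$$O(rn)+d\Big(\frac{k(r+1)\log n}{\mu\epsilon}\Big)^{O(k(r+s))}.$$
We have $rn\log K=O(rn\log n+T)$. The powers of $\log n$ are absorbed by
$$X(\log n)^t\le X^2+(\log n)^{2t}\le X^2+t^{O(t)}+O(n),\tag{4.1}$$
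where the last step distinguishes $\log n\le t^2$ from $\log n>t^2$. □

Taking $\phi_0=0$ gives a bound with no similarity parameter.

COROLLARY 4.1. *For every separable Bregman divergence on $\mathbb R^d$, a $(1+\epsilon)$-approximation can be computed with probability at least $2/3$ in time $O(dkn+dn\log n)+(kd/\epsilon)^{O(kd)}$.*

THEOREM 4.2. *Let $D_\phi$ be $(\mu,r)$-similar with $r\ge1$ and arbitrary $\psi$, and let the input be $b$-bit. With probability at least $2/3$, a $(1+\epsilon)$-approximation can be computed in time*
$$O(dkn)+(kr)^{O(kr)}n+dT(krb)^{O(k^2r^2)}.$$

*Proof.* Compute the rings and $\Gamma_0$. Let $C'$ consist of the split centers $(c^j,\Pi m_{Q_j})$, with $c^j$ from Lemma 4.3. Then $\mathrm{cost}(P,C')\le(1+\epsilon)\mathrm{opt}$.

Apply Theorem 3.1(b) with $B=\mathrm{opt}$, $\xi=0.05$ and $\Gamma=(\Gamma_0\times\Gamma_1(P))\cup C'$. This requires knowing neither $\mathrm{opt}$ nor $C'$. Return the member $C$ of $(\Gamma_0\times\Gamma_1(S))^k$ that has least cost on $S$.

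By (3.1), $C'$ costs at most $(1+O(\epsilon))\mathrm{opt}$ on $S$. Apply Lemma 4.2 to each cluster that $C'$ induces on $S$, keeping the first components of the centers. This gives one of the enumerated solutions and raises the cost by a factor at most $1+\epsilon$. So $C$ costs at most $(1+O(\epsilon))\mathrm{opt}$ on $S$, and by (3.1) also on $P$.

For the running time, we have $|S|\le(krb\log n)^{O(kr)}(\mu\epsilon)^{-O(1)}$ and $|\Gamma_1(S)|\le(|S|rb\log n/\epsilon)^{O(r)}$. The enumeration therefore takes time
$$d\Big(\frac{k\log n}{\mu\epsilon}\Big)^{O(k(r+s))}(krb\log n)^{O(k^2r^2)},$$
and (4.1) completes the proof. □

**4.3 Lower bounds.** We use the randomized forms of ETH [14] and Gap-ETH [10, 21]. The bounds concern algorithms in the bit model that may evaluate $\phi$ and $\nabla\phi$ to any requested number of bits. The proof is in the appendix.

THEOREM 4.3. *There are absolute constants $c>0$ and $k_0$ such that the following hold for every fixed $k\ge k_0$ divisible by $84$.*

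*(i) Under Gap-ETH, no $(1+\epsilon)$-approximation for $\mu$-similar divergences runs in time $2^{ck/(\mu\epsilon)}$ times a polynomial in the input length. This holds even if either $\mu\le1/2$ or $\epsilon\le1$ is fixed.*

*(ii) Under ETH, no $2^n$-approximation for the separable generator $\sum_{i\le r}\sqrt{1+t_i^2}$ runs in time $2^{ckr}$ times a polynomial in the input length.*

*(iii) Under ETH, for every fixed $d\ge23$, no $2^n$-approximation for arbitrary Bregman divergences on $b$-bit inputs in $\mathbb R^d$ runs in time $O((n+b)^{ckd})$.*

## 5 Conclusion

We have extended the approximation scheme of [1] to divergences with singularities. Each separable singular direction adds $O(k)$ to the exponent of $T$, whatever the type of the singularity, and in the worst case this is necessary up to a logarithmic factor. Non-separable singularities also force a dependence on the bit length.

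Two gaps remain. The exponent of $b$ is $O(k^2r^2)$ in our algorithm and only $\Omega(kr)$ in our lower bound. Also, Theorem 4.3(ii) concerns one particular generator, so it does not exclude a better dependence on $r$ for other individual divergences.

## A Appendix

Each reduction starts from a problem of size $\nu$ that, by hypothesis, has no $O(2^{\delta\nu})$-time algorithm for some absolute $\delta>0$. The excluded clustering algorithm would solve that problem in time $2^{O(c\nu+\nu/k)}\nu^{O(1)}$, including all evaluations of $\phi$. This is a contradiction for small $c$ and large $k_0$.

**A.1 Proof of Theorem 4.3(i).** We use Gap-ETH in its bounded-occurrence form, with constants $\Delta$ and $\gamma>0$. The input is a 3-CNF formula on $\nu\ge k$ variables, each in at most $\Delta$ clauses. It is either satisfiable, or every assignment violates at least $\gamma\nu$ clauses.

We first pass to maximum coverage in the standard way. Split the variables into $k$ groups of size at most $g=\lceil\nu/k\rceil$. The universe consists of the clauses and $\Delta g$ private elements for each group, so it has size $n\le3\Delta\nu$. For each assignment to a group, form the set of its satisfied clauses and the group's private elements. These sets have size at most $s=2\Delta g$.

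In a choice of $k$ sets, replacing a second set of one group by a set of an unused group never decreases coverage. So the least number $U$ of uncovered elements equals the least number of violated clauses. Thus $U=0$ or $U\ge\gamma'n$, where $\gamma'=\gamma/(3\Delta)$.

Let $P$ be the standard basis of $\mathbb R^n$, and put $a=4\epsilon\mu/\gamma'$. Define
$$F(x)=a\max_S\sum_{i\in S}x_i,\qquad\tilde F(x)=\min_z\Big(F(z)+\tfrac12\|x-z\|_2^2\Big),\qquad\phi=\mu\|\cdot\|_2^2+\tilde F.$$
The Moreau envelope $\tilde F$ is convex with $1$-Lipschitz gradient, so $D_\phi$ is $\mu$-similar for $\mu\le1/2$. Evaluating $\tilde F$ or its gradient is a convex quadratic program with at most $k2^g$ constraints. Since $F$ is $a\sqrt s$-Lipschitz, $0\le F-\tilde F\le a^2s/2$.

For a partition into $k$ nonempty clusters, the quadratic term contributes exactly $\mu(n-k)$. The function $F$ would contribute $a(n-\sum_Q\max_S|Q\cap S|)$, whose minimum is $aU$. Hence
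$$|\mathrm{opt}-\mu(n-k)-aU|\le na^2s/2.$$

Choose whichever of $\mu,\epsilon$ is not fixed so that $as=\gamma'/4$. Then $k/(\mu\epsilon)=\Theta(\nu)$, and the error above is $\epsilon\mu n/2$. If $U=0$, then $(1+\epsilon)\mathrm{opt}\le\mu(n-k)+2\epsilon\mu n$. Otherwise $\mathrm{opt}\ge\mu(n-k)+3\epsilon\mu n$. A $(1+\epsilon)$-approximation distinguishes the two cases. □

**A.2 Proof of Theorem 4.3(ii).** We encode conflicts by opposite signs, as in Megiddo's reduction for covering by cubes [23]. Take a formula with $\nu$ clauses, each on at most three distinct variables, in which every variable occurs at most three times. Color the clauses with seven colors so that clauses sharing a variable differ.

The *type* of a literal occurrence is the pair consisting of its clause color and its position in the clause. For each of the $21$ types, split the occurrences into $q=k/21$ groups of size at most $g=\lceil\nu/q\rceil$. Give these groups distinct *names* of the form $(w,-w)$ with $w\in\{\pm1\}^{\lceil\log_2q\rceil}$.

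Each type receives one flag coordinate, $2\lceil\log_2q\rceil$ name coordinates, and $g$ value coordinates. An occurrence uses the value coordinate given by its index in its group. So $kr=O(\nu)$ for large $\nu$. We define points in $\{-1,0,1\}^r$, with unspecified entries equal to zero.

- Each group has one point. Its flag is $+1$ for its own type and $-1$ for all other types. It carries its name in the name coordinates of its own type. On the name and value coordinates of any other type, it is $+1$ if that type has the same clause color, and $-1$ otherwise.
- For a set $O$ of occurrences and a sign $e$, the point $p(O,e)$ has flag $-1$ for all types absent from $O$. For each $o\in O$, it has sign $e$ in the value coordinate of $o$, and in those name coordinates of its type where the name of its group equals $e$. We include $p(O,+1)$ for the occurrences $O$ of each clause, and $p(O,-1)$ for each pair $O$ of complementary occurrences.

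A point $p$ *agrees* with $y\in\{\pm1\}^r$ if $p_i\in\{0,y_i\}$ for all $i$. No vector agrees with two group points. So if every point agrees with one of $k$ vectors, there is exactly one vector per group, and it is free only on the value coordinates of its own type.

Such a vector agrees with an included point $p(O,e)$ exactly when its group contains some $o\in O$ and its value at $o$ is $e$. Indeed, the flags force the type, the names force the group, and the entries for the other types in $O$ equal $e$ by construction. Read the value $+1$ as selecting an occurrence. The conditions then say that each clause has a selected occurrence and no two selected occurrences are complementary. So $k$ vectors suffice if and only if the formula is satisfiable.

Multiply all $n$ points by $W=2^{n+1}nr$. For the generator $\sum_i|t_i|$, the quantity $J(Q)$ is $0$ if the points of $Q$ agree with a common vector, and at least $2W$ otherwise. Replacing $|t|$ by $\sqrt{1+t^2}$ changes the cost of a partition by at most $nr$. Hence $\mathrm{opt}\le nr$ if the formula is satisfiable, and $\mathrm{opt}>2^nnr$ otherwise. □

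**A.3 Proof of Theorem 4.3(iii).** We reduce from 3-coloring a graph on $\nu$ vertices. Put $l=\lfloor(d-9)/14\rfloor$ and $K=kl/4$. Splitting the vertices into $K$ groups gives $K$ variables over $\{1,\dots,N\}$, where $N=3^{\lceil\nu/K\rceil}$. There are $O(K^2N^2)$ constraints of the form "$x\ne u$ or $x'\ne u'$", where $x=x'$ is allowed.

A *state* is a tuple $y=(j,x_1,\dots,x_l)$ consisting of a type $j\in\{1,\dots,k\}$ and $l$ values. Group the types into consecutive quadruples, and let each quadruple hold four copies of $l$ variables. A *literal* specifies a type and a condition $x_i\le u$ or $x_i\ge u$. We use the following disjunctions, each having its literals on distinct types.

- For each type, the single literal $x_1\le N$. This forces a state of that type.
- For each ordered pair $x,x'$ of distinct copies of a variable and each $1\le u<N$, the clause "$x\le u$ or $x'\ge u+1$". These force all copies to be equal, a device familiar from Marx's grid tiling reductions.
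- For each constraint, the clause "$x\le u-1$ or $x\ge u+1$ or $x'\le u'-1$ or $x'\ge u'+1$", whose $t$-th literal uses the $t$-th copy.

Some $k$ states satisfy all $n=O(K^2N^2)$ clauses if and only if the graph is 3-colorable.

For a clause with literals on types $a_1,\dots,a_m$, where $m\le4$, define
$$E(y)=W\prod_t(j-a_t)^2+\sum_tL_t(y)\prod_{t'\ne t}(j-a_{t'})^2.$$
Here $L_t=W^{x_i-u}$ for the condition $x_i\le u$, and $L_t=W^{u-x_i}$ for $x_i\ge u$. Then $0\le E(y)\le k^6$ if $y$ satisfies the clause, and $E(y)\ge W$ otherwise. Every clause is satisfied by some state.

Let $z(y)\in\mathbb R^d$ list the numbers $j^e$ for $0\le e\le8$, and the numbers $j^eW^{x_i-N}$ and $j^eW^{-x_i}$ for $0\le e\le6$ and $i\le l$, padded with zeros. Then $E(y)=\langle p,z(y)\rangle$ for an integer vector $p$ with $b=O(N\log W+\log k)$ bits. Let $P$ consist of these $n$ vectors, and put
$$\phi(x)=\ln\sum_y e^{-\langle x,z(y)\rangle}+\frac{\|x\|_2^2}{\max_{p\in P}\|p\|_2^2}.$$
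This function is smooth and strictly convex. For each $j$ the sum factors over $x_1,\dots,x_l$. So $\phi$ and $\nabla\phi$ can be evaluated in time polynomial in $N$, $b$ and the length of the query.

On the convex hull of $P$ we have $0\le\phi(x)+\min_y\langle x,z(y)\rangle\le1+\ln(kN^l)$. With $Z=\lceil k^6+1+\ln(kN^l)\rceil$, every cluster therefore satisfies
$$\Big|J_\phi(Q)-\min_y\sum_{p\in Q}\langle p,z(y)\rangle\Big|\le|Q|Z.$$
Thus $\mathrm{opt}\le2nZ$ if the graph is 3-colorable, and $\mathrm{opt}\ge W-nZ$ otherwise.

Take $W=2^{n+2}nZ$. The gap then exceeds $2^n$. For fixed $k$ and $d$ we have $n+b=O(N^3)$, so $(n+b)^{ckd}=O(2^{O(c\nu)})$. □
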